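# The Critical SINR of Two-Antenna MIMO Two-way Multihop Networks with Adjacent-Node Interference

Claude

*Autonomous unpublished manuscript*

***Abstract*—Three antennas per node suffice to cancel the adjacent interference in a two-way multihop chain. We determine what optimal power allocation and linear transceiver weights achieve with only two. The links carry one stream each and have equal priorities, power is limited per node, and interference comes from adjacent nodes and is treated as noise. For uniformly well-conditioned channels, every signal-to-interference-plus-noise ratio (SINR) below 3 is attainable with a power independent of the number of hops, and the constant 3 is best possible. For stationary ergodic fading with finite logarithmic moments and balanced odd and even hops, we obtain the exact exponential growth rate of the minimum power for every SINR target. This rate vanishes up to a critical SINR, which is an explicit function of the Lyapunov exponents of the channel sequence. In i.i.d. Rayleigh fading the critical SINR is $(2+\cosh\frac12)/(2-\cosh\frac12)\approx3.585$. Polynomial power suffices below it, and exponential power is necessary above it.**

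## I. Introduction

In a multiple-input multiple-output (MIMO) two-way multihop network, all links of a relay chain can share one frequency channel. Each relay then hears four streams from its two neighbors and must extract two of them. The linear scheme of Ono and Sakaguchi [2] removes this adjacent interference with three antennas per node. Ramamonjison, Tran, Sakaguchi and Araki [1] replaced cancellation by a joint max-min SINR optimization of powers and weights under per-node constraints. They gave a distributed heuristic for it and evaluated it with three antennas.

Unlike cancellation, the problem of [1] remains meaningful with two antennas, a case of interest for small relays. A two-antenna scheme that cancels interference by precoding and receiver processing was proposed and evaluated numerically in [3]. The feasibility theory of interference alignment [4], [5] studies when linear weights can null all interference. It does not give the best SINR when they cannot.

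Long chains have been analyzed mainly for scalar channels. Moustakas, Mertikopoulos and Bambos [6] studied the critical SINR of power control in lattices with randomly erased links, where there are no weights to optimize. Levy, Somekh, Shamai and Zeitouni [7] related the sum rate of a fading cellular array under joint decoding to products of random $2\times2$ matrices. To our knowledge, no exact critical SINR was known for a chain in which powers, transmit weights and receive weights are all optimized.

This work asks which SINR a long two-antenna chain can sustain, and at what power. We answer the question for the global optimum of the problem in [1], with equal priorities and adjacent-node interference. Any design can be described by one $2\times2$ coupling matrix per receiver. Our main step is a sharp inequality: an SINR above 3 forces the product of these matrices to become ill-conditioned at an explicit exponential rate. The channel matrices can absorb part of this growth, and the transmit power must pay for the remainder. As a result, fading can raise the critical SINR.

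Section II states the model. Section III derives lower bounds on the power, and Section IV gives matching designs. Section V evaluates the resulting formulas.

## II. Network model and problem formulation

The nodes $0,\dots,L$ have two antennas each, and link $l$ joins nodes $l-1$ and $l$. Even nodes transmit and odd nodes receive. We call node $2j$ *transmitter $j$* and node $2j-1$ *receiver $j$*, so there are $m=\lceil L/2\rceil$ receivers. The channels $\mathbf H_1,\mathbf H_2,\dots\in\mathbb C^{2\times2}$ are invertible, and the $L$-hop network uses the first $L$ of them.

Link $l$ has power $p_l$ and unit-norm transmit weight $\mathbf t_l$. Put $\mathbf x_l=\sqrt{p_l}\,\mathbf t_l$, with $\mathbf x_l=\mathbf 0$ for $l\notin\{1,\dots,L\}$, and
$$\mathbf X_j=[\mathbf x_{2j}\ \ \mathbf x_{2j+1}],\qquad \mathbf A_j=\mathbf H_{2j-1},\qquad \mathbf B_j=\mathbf H_{2j}.$$
Receiver $j$ observes
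$$\mathbf y_j=\mathbf K_j\mathbf s_j+\mathbf n_j,\qquad \mathbf K_j=[\mathbf A_j\mathbf X_{j-1}\ \ \mathbf B_j\mathbf X_j].\tag{1}$$
Here $\mathbf n_j$ has covariance $\mathbf I$, and $\mathbf s_j$ lists the independent unit-power streams of links $2j-2,\dots,2j+1$. The second and third streams are desired. Each is extracted by a linear filter, with all other streams treated as noise. As in [1], there is no symbol extension, successive decoding or subtraction of known packets.

The max-min problem is
$$\gamma_L(P)=\max\Big\{\min_l \mathrm{SINR}_l:\ \|\mathbf X_j\|_F^2\le P\ \text{ for all } j\Big\},\tag{2}$$
where the maximum runs over all powers and weights. Let $P_L(\gamma)$ be the least $P$ with $\gamma_L(P)\ge\gamma$. In constructions we specify full matrices $\mathbf X_0,\dots,\mathbf X_m$. Setting the columns of nonexistent links to zero afterwards only reduces power and interference.

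We write $\|\cdot\|$ for the spectral norm. The condition number of a $2\times2$ matrix is $\kappa(\mathbf Z)=\|\mathbf Z\|\|\mathbf Z^{-1}\|=\|\mathbf Z\|^2/|\det\mathbf Z|$. Define
$$\mathbf G_j=\mathbf B_j^{-1}\mathbf A_j,\qquad \mathbf G_{k,i}=\mathbf G_k\cdots\mathbf G_{i+1},\qquad \beta_j=\|\mathbf B_j\|^2+\|\mathbf A_{j+1}\|^2,$$
with $\mathbf G_{i,i}=\mathbf I$. With $t_0=\ln(3+2\sqrt2)$, the results involve the function
$$\Phi(t)=\begin{cases}\dfrac{2+\cosh(t/2)}{2-\cosh(t/2)},&0\le t\le t_0,\\[2mm] e^{t},&t\ge t_0.\end{cases}\tag{3}$$
It is continuous and strictly increasing, and $\Phi(0)=3$. We set $\ell(\gamma)=\Phi^{-1}(\gamma)$ for $\gamma>3$ and $\ell(\gamma)=0$ for $\gamma\le3$.

## III. Limits on the transmit power

### A. Analysis of one receiver

**Lemma 1.** *If the stream in column $i$ of $\mathbf K_j$ has SINR at least $\gamma>0$, then*
$$(1+\gamma)|z_i|^2\le\|\mathbf z\|^2+\|\mathbf K_j\mathbf z\|^2\quad\text{for all }\mathbf z\in\mathbb C^4.\tag{4}$$
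*If all links have SINR at least $\gamma>1$, then for $1\le j\le m-1$,*
$$(\gamma-1)\|\mathbf w\|^2\le\beta_j\|\mathbf X_j\mathbf w\|^2\quad\text{for all }\mathbf w\in\mathbb C^2.\tag{5}$$
*In particular, these $\mathbf X_j$ are invertible.*

*Proof:* Let $\mathbf k_1,\dots,\mathbf k_4$ be the columns of $\mathbf K_j$, and scale the filter so that $\mathbf r^\dagger\mathbf k_i=1$. Then $\|\mathbf r\|^2+\sum_{n\ne i}|\mathbf r^\dagger\mathbf k_n|^2\le1/\gamma$. The Cauchy–Schwarz inequality applied to
$$z_i=\mathbf r^\dagger\mathbf K_j\mathbf z-\sum_{n\ne i}(\mathbf r^\dagger\mathbf k_n)z_n$$
gives (4). To obtain (5), add (4) for receiver $j$, with $i=3$ and $\mathbf z=(\mathbf 0,\mathbf w)$, to (4) for receiver $j+1$, with $i=2$ and $\mathbf z=(\mathbf w,\mathbf 0)$. ■

When $\mathbf X_{j-1}$ and $\mathbf X_j$ are invertible, put $\mathbf F_j=\mathbf A_j\mathbf X_{j-1}$ and define the *coupling matrix* $\mathbf C_j=\mathbf F_j^{-1}\mathbf B_j\mathbf X_j$. Thus $\mathbf K_j=\mathbf F_j[\mathbf I\ \ \mathbf C_j]$ and
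$$\mathbf X_j=\mathbf G_j\mathbf X_{j-1}\mathbf C_j.\tag{6}$$
For invertible $\mathbf C=\begin{pmatrix}a&b\\c&d\end{pmatrix}$, define the continuous function $s(\mathbf C)\in(0,\infty)$ by
$$\frac{s(\mathbf C)}{1+s(\mathbf C)}=\frac{\min\{1+|a|^2+|b|^2,\ |\det\mathbf C|^2+|a|^2+|c|^2\}}{1+\|\mathbf C\|_F^2+|\det\mathbf C|^2}.\tag{7}$$
The next lemma identifies it as the noise-free SINR of the weaker desired stream.

**Lemma 2.** *With optimal filters, the smaller SINR $\gamma^{(j)}$ of the two desired streams at receiver $j$ satisfies*
$$\frac1{1+\|\mathbf F_j^{-1}\|^2}\cdot\frac{s(\mathbf C_j)}{1+s(\mathbf C_j)}\le\frac{\gamma^{(j)}}{1+\gamma^{(j)}}\le\frac{s(\mathbf C_j)}{1+s(\mathbf C_j)}.\tag{8}$$

*Proof:* Multiply (1) by $\mathbf F_j^{-1}$ and write $\mathbf C=\mathbf C_j$. The signatures become the columns $\mathbf k_i$ of $[\mathbf I\ \ \mathbf C]$, and the noise covariance becomes $\mathbf N\preceq\|\mathbf F_j^{-1}\|^2\mathbf I$. With $\mathbf R=\mathbf I+\mathbf C\mathbf C^\dagger$, the optimal (MMSE) filter gives
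$$\frac{\mathrm{SINR}}{1+\mathrm{SINR}}=\mathbf k_i^\dagger(\mathbf R+\mathbf N)^{-1}\mathbf k_i.$$
We have $\mathbf R\preceq\mathbf R+\mathbf N\preceq(1+\|\mathbf F_j^{-1}\|^2)\mathbf R$. Finally,
$$\mathbf k_i^\dagger\mathbf R^{-1}\mathbf k_i=\frac{\sum_n|\det[\mathbf k_i\ \mathbf k_n]|^2}{\det\mathbf R},$$
and $i=2,3$ give the two ratios in (7). ■

Two families of coupling matrices will be used. For $0\le h\le\sqrt2$, let
$$\mathbf E(h)=\begin{pmatrix}h+1&-\sqrt{2-h^2}\\ \sqrt{2-h^2}&h-1\end{pmatrix}.$$
This matrix has determinant $1$, trace $2h$ and squared Frobenius norm $6$. Hence (7) gives
$$s(\mathbf E(h))=\frac{2+h}{2-h},\qquad s(\operatorname{diag}(a,d))=\min\{|a|^2,|d|^{-2}\}.\tag{9}$$

### B. A fixed number of hops

For fixed $L$ the optimal SINR does not saturate, but its high-SNR slope decreases with the length.

**Proposition 1.** *For fixed $L$ and fixed invertible channels, $\gamma_L(P)=\Theta(P^{1/\lceil L/2\rceil})$ as $P\to\infty$.*

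*Proof:* We show that $P_L(\gamma)=\Theta(\gamma^m)$. For the upper bound, take $g=2\gamma\ge1$ and
$$\mathbf X_j=x\,\mathbf G_{j,0}\operatorname{diag}\big(g^{(j-1)/2},\,g^{(m-1-j)/2}\big).$$
Receiver $j$ applies $(\mathbf A_j\mathbf G_{j-1,0})^{-1}$. Each coordinate then contains one desired stream of power at least $x^2$ and one interferer that is $g$ times weaker. The noise variance does not depend on $\gamma$. Thus $x^2=O(\gamma)$ suffices, and the power is $O(\gamma^m)$.

The lower bound is trivial for $m=1$. Let $m\ge2$ and $\gamma>3$. Put $\mathbf w_0=(0,1)^{\mathsf T}$ and define $\mathbf w_j$ by $\mathbf X_j\mathbf w_j=-\mathbf G_j\mathbf X_{j-1}\mathbf w_{j-1}$ for $1\le j\le m-1$. The vector $\mathbf z=(\mathbf w_{j-1},\mathbf w_j)$ satisfies $\mathbf K_j\mathbf z=\mathbf 0$. Adding (4) for $i=2,3$ gives
$$(\gamma-1)(|z_2|^2+|z_3|^2)\le2(|z_1|^2+|z_4|^2).$$
Therefore $|z_1|\le|z_2|$ implies both $|z_3|\le|z_4|$ and $|z_4|^2\ge\frac{\gamma-3}2|z_2|^2$. By induction and (5),
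$$(\gamma-1)\Big(\frac{\gamma-3}2\Big)^{m-1}\le\beta_{m-1}\|\mathbf X_{m-1}\mathbf w_{m-1}\|^2\le\beta_{m-1}\|\mathbf G_{m-1,0}\|^2P.\qquad■$$

### C. Long chains

The following inequality is the core of the paper. Its last step uses the method of monotone quadratic forms [8].

**Lemma 3.** *Let $t>0$. If $\mathbf C_1,\dots,\mathbf C_k$ are invertible and $s(\mathbf C_j)\ge\Phi(t)$ for all $j$, then*
$$\kappa(\mathbf C_1\cdots\mathbf C_k)\ge e^{kt}.$$

*Proof:* Put $\delta=(\Phi(t)-1)/(\Phi(t)+1)\in(\frac12,1)$. Then $\delta=\frac12\cosh(t/2)$ for $t\le t_0$, and $\delta=\tanh(t/2)\ge1/\sqrt2$ for $t\ge t_0$.

Consider one factor $\mathbf C$. The two terms in the numerator of (7) add up to the denominator plus $|a|^2-|d|^2$. Since $1+|\det\mathbf C|^2\ge2|\det\mathbf C|$, the hypothesis implies
$$|a|^2-|d|^2\ge\delta\,\big(\|\mathbf C\|_F^2+2|\det\mathbf C|\big).\tag{10}$$
Only (10) is used from now on. Both (10) and the conclusion are invariant under scaling, so we may assume $|\det\mathbf C|=1$ for every factor. We first prove that
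$$T:=|a|^2+|d|^2-|b|^2-|c|^2\ge2\cosh t.\tag{11}$$

Let $S=\|\mathbf C\|_F^2+2$, $u=|a|+|d|$ and $v=|a|-|d|$. Then $uv\ge\delta S$, so $v>0$, and
$$T+2=u^2+v^2-(S-4).$$
From $|b|^2+|c|^2\ge2|bc|\ge2\big|1-|ad|\big|$ we get $u^2\le S$ and $v^2\le S-4$. Hence $\delta^2S^2\le S(S-4)$, that is,
$$S\ge S_0:=4/(1-\delta^2).$$
Put $\varphi(x)=\delta^2x^2/(x-4)$. There are two cases.

1) If $u^2\ge S-4$, then $(u^2-(S-4))((S-4)-v^2)\ge0$. Expanding this product gives
$$T+2\ge\frac{u^2v^2}{S-4}\ge\varphi(S).$$

2) If $u^2<S-4$, then $\delta S\le uv\le u^2<S-4$, so $S>S_1:=4/(1-\delta)\ge S_0$. As $\delta>\frac12$,
$$T+2\ge2uv-S+4\ge(2\delta-1)S_1+4=\frac{4\delta}{1-\delta}=\varphi(S_1).$$

In both cases $T+2\ge\min_{x\ge S_0}\varphi(x)$. The function $\varphi$ decreases on $(4,8]$ and increases on $[8,\infty)$. For $t\le t_0$, the minimum is at least $\varphi(8)=16\delta^2=4\cosh^2(t/2)$. For $t\ge t_0$ we have $S_0\ge8$, and the minimum is $\varphi(S_0)=S_0=4\cosh^2(t/2)$. This proves (11).

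Now write $T=\mu+1/\mu$ with $\mu\ge e^t$. Let $\mathbf J=\operatorname{diag}(1,-1)$ and $\mathbf W=\mathbf C^\dagger\mathbf J\mathbf C-\mu\mathbf J$. The matrix $\mathbf J\mathbf C^\dagger\mathbf J\mathbf C$ has trace $T$ and determinant $1$, so
$$\det\mathbf W=-(\mu^2-T\mu+1)=0.$$
By (10), $|a|^2-|d|^2>S/2$, and therefore $|c|^2<S/2$. Hence
$$\operatorname{tr}\mathbf W=|a|^2+|b|^2-|c|^2-|d|^2>0.$$
Thus $\mathbf W\succeq\mathbf 0$, and
$$(\mathbf C\mathbf z)^\dagger\mathbf J(\mathbf C\mathbf z)\ge e^t\,\mathbf z^\dagger\mathbf J\mathbf z\quad\text{whenever }\mathbf z^\dagger\mathbf J\mathbf z\ge0.$$
Starting from $\mathbf z=(1,0)^{\mathsf T}$, apply this to $\mathbf C_k,\dots,\mathbf C_1$ in turn. We obtain $\kappa(\mathbf C_1\cdots\mathbf C_k)=\|\mathbf C_1\cdots\mathbf C_k\|^2\ge e^{kt}$. ■

**Theorem 1.** *For all invertible channels, all $\gamma>3$ and all $1\le i<k\le m-1$,*
$$P_L(\gamma)\ge\frac{\gamma-1}{\sqrt{\beta_i\beta_k}}\cdot\frac{e^{(k-i)\ell(\gamma)}}{\kappa(\mathbf G_{k,i})}.\tag{12}$$

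*Proof:* Take a design that attains $\gamma$ with budget $P$. By (5), the matrices $\mathbf X_i,\dots,\mathbf X_k$ are invertible and $\kappa(\mathbf X_j)^2\le P\beta_j/(\gamma-1)$. By (8), $s(\mathbf C_j)\ge\gamma$ for $i<j\le k$. By (6),
$$\mathbf C_{i+1}\cdots\mathbf C_k=\mathbf X_i^{-1}\mathbf G_{k,i}^{-1}\mathbf X_k.$$
Lemma 3 now gives $e^{(k-i)\ell(\gamma)}\le\kappa(\mathbf X_i)\kappa(\mathbf G_{k,i})\kappa(\mathbf X_k)$, which implies (12). ■

*Remark.* Interference from non-adjacent nodes can only lower the SINRs. Hence (12) also holds in the fully connected model of [1] with two antennas.

## IV. Joint design of powers and transceiver weights

### A. A local design below SINR 3

**Theorem 2.** *Let $0<\gamma<3$ and $\rho\ge1$. There is $P_0=P_0(\gamma,\rho)$ such that $P_L(\gamma)\le P_0$ for every $L$ and all channels with singular values in $[1/\rho,\rho]$. The design cuts the chain into blocks whose length depends only on $\gamma$, and each block uses only its own channels. No bound independent of $L$ holds over this class of channels for any $\gamma>3$.*

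*Proof:* For unitary channels, $\gamma>3$ and $m\ge3$, Theorem 1 gives $P_L(\gamma)\ge e^{(m-2)\ell(\gamma)}$. This proves the last claim.

Fix $\gamma'\in(\gamma,3)$, and let $\mathcal C$ be the open set of invertible matrices with $s(\mathbf C)>\gamma'$. Write $\mathcal C^n$ for the set of products of $n$ of its elements. By (9), $\mathbf E(\cos(2\pi/q))\in\mathcal C$ for some integer $q\ge4$. This matrix has the distinct eigenvalues $e^{\pm2\pi\mathrm i/q}$, so its $q$-th power is $\mathbf I$. Thus $\mathcal C^q$ is an open neighborhood of $\mathbf I$. Since $GL_2(\mathbb C)$ is connected, the increasing open sets $\mathcal C^{qk}$ cover it. By compactness, one of them contains all unitary matrices. Fix that $k$.

Let $\mathbf Z=\mathbf U\operatorname{diag}(\sigma_1,\sigma_2)\mathbf V$ be a singular value decomposition of an invertible matrix, and let $\boldsymbol\Pi$ swap the two coordinates. Then
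$$\mathbf Z=\mathbf U\cdot\operatorname{diag}(y\sigma_1,\sigma_2/y)\cdot\boldsymbol\Pi\cdot\operatorname{diag}(y,1/y)\cdot\boldsymbol\Pi\mathbf V.$$
For large $y$, both diagonal factors lie in $\mathcal C$ by (9). Hence $\mathcal C^N=GL_2(\mathbb C)$ with $N=3qk+2$.

Let $\mathcal C_r=\{\mathbf C\in\mathcal C:\|\mathbf C\|,\|\mathbf C^{-1}\|<r\}$. The open sets $\mathcal C_r^N$ increase to $GL_2(\mathbb C)$. For some $r$, the set $\mathcal C_r^N$ therefore contains every $\mathbf Z$ with $\|\mathbf Z\|,\|\mathbf Z^{-1}\|\le\rho^{2N}$.

Cut the chain into blocks of $N$ receivers, padding the last block with identity channels. For each multiple $i$ of $N$, set $\mathbf X_i=x\mathbf I$ and choose a factorization
$$\mathbf G_{i+N,i}^{-1}=\mathbf C_{i+1}\cdots\mathbf C_{i+N},\qquad\mathbf C_j\in\mathcal C_r.$$
Recursion (6) defines the other $\mathbf X_j$ and returns to $x\mathbf I$ at the end of the block. All $\mathbf X_j/x$ and their inverses have norm at most $(\rho^2r)^N$. By (8), an $x$ depending only on $\gamma$ and $\rho$ gives SINR at least $\gamma$ on all links. ■

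*Remark.* This design tolerates weak far interference. Suppose that the squared norms of the non-adjacent channels into each receiver sum to at most $1/(2P_0)$. After all powers are doubled, the far interference has covariance at most $\mathbf I$, so the SINR $\gamma$ is retained.

### B. Stationary fading

Above SINR 3 we use coupling matrices with common eigenvectors. Their expanding direction is matched to a direction that the channels contract, and conversely.

**Lemma 4.** *Let $t>0$ and $0<\gamma<\Phi(t)$. There are $\eta,c_0>0$, depending only on $t$ and $\gamma$, with the following property. Suppose that invertible matrices $\mathbf Y_0,\dots,\mathbf Y_m$ satisfy*
$$\mathbf Y_j=\mathbf G_j\mathbf Y_{j-1}\operatorname{diag}(e^{\alpha_j},e^{-\omega_j}),\qquad \alpha_j,\omega_j\in[\tfrac t2-\eta,\tfrac t2+\eta].\tag{13}$$
*Then*
$$P_L(\gamma)\le c_0\max_j\|\mathbf Y_j\|^2\,\max_j\|\mathbf Y_j^{-1}\|^2\,\max_{j\le m}\|\mathbf A_j^{-1}\|^2.\tag{14}$$

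*Proof:* Let $\mathbf C^\star=\mathbf E(\cosh(t/2))$ if $t\le t_0$, and $\mathbf C^\star=\operatorname{diag}(e^{t/2},e^{-t/2})$ otherwise. By (9), $s(\mathbf C^\star)=\Phi(t)$. Its trace and determinant show that $\mathbf C^\star=\mathbf Q\operatorname{diag}(e^{t/2},e^{-t/2})\mathbf Q^{-1}$ for some $\mathbf Q$.

Take $\mathbf X_j=x\mathbf Y_j\mathbf Q^{-1}$. By (6) and (13), $\mathbf C_j=\mathbf Q\operatorname{diag}(e^{\alpha_j},e^{-\omega_j})\mathbf Q^{-1}$. Fix $\gamma'\in(\gamma,\Phi(t))$. For small $\eta$, continuity gives $s(\mathbf C_j)\ge\gamma'$. By (8), all links attain $\gamma$ once $\|\mathbf F_j^{-1}\|\le\varepsilon$ for a suitable $\varepsilon=\varepsilon(\gamma,\gamma')$. This holds for
$$x=\varepsilon^{-1}\|\mathbf Q\|\max_j\|\mathbf Y_j^{-1}\|\max_{j\le m}\|\mathbf A_j^{-1}\|,$$
and (14) follows. ■

We make the following assumptions on the fading.

1) The sequence $(\mathbf A_j,\mathbf B_j)$ is stationary and ergodic.
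2) The variables $\ln^+\|\mathbf A_1^{\pm1}\|$ and $\ln^+\|\mathbf B_1^{\pm1}\|$ have finite means.
3) The odd and even hops are balanced: $\mathbb E\ln|\det\mathbf A_1|=\mathbb E\ln|\det\mathbf B_1|$.

The third assumption holds whenever the hops are identically distributed.

Under the first two assumptions, Oseledets' theorem [9] gives constants $\chi_1\ge\chi_2$, the Lyapunov exponents, with $\chi_1+\chi_2=\mathbb E\ln|\det\mathbf G_1|$. Almost surely $j^{-1}\ln\|\mathbf G_{j,0}\|\to\chi_1$, and $\mathbb C^2$ has a basis $\mathbf f,\mathbf g$ with
$$j^{-1}\ln\|\mathbf G_{j,0}\mathbf g\|\to\chi_1,\qquad j^{-1}\ln\|\mathbf G_{j,0}\mathbf f\|\to\chi_2.$$
By the third assumption and the ergodic theorem, $\ln|\det\mathbf G_{j,0}|=o(j)$ and $\chi_1=-\chi_2=\lambda/2$, where
$$\lambda=\lim_{j\to\infty}j^{-1}\ln\kappa(\mathbf G_{j,0})\ge0.$$

**Theorem 3.** *Under assumptions 1)–3), almost surely, for every $\gamma>0$,*
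$$\lim_{L\to\infty}\frac{\ln P_L(\gamma)}L=\frac12\max\{\ell(\gamma)-\lambda,\,0\}.\tag{15}$$
*Thus the minimum power grows exponentially if and only if $\gamma$ exceeds the critical SINR $\gamma_c=\Phi(\lambda)$. Moreover, $\gamma_L(e^{\theta L})\to\Phi(\lambda+2\theta)$ for every $\theta>0$.*

*Proof:* By assumption 2) and the Borel–Cantelli lemma, $\max_{l\le L}\ln^+\|\mathbf H_l^{\pm1}\|=o(L)$ almost surely.

The lower limit in (15) is nonnegative, because $P_L(\gamma)\ge\gamma/\|\mathbf H_1\|^2$. For $\gamma>3$, Theorem 1 with $i=1$ and $k=m-1$ shows that it is also at least $(\ell(\gamma)-\lambda)/2$.

For the upper limit, take $t>\max\{\ell(\gamma),\lambda\}$, put $w=m(t-\lambda)/4$, and let
$$\mathbf Y_j=\big[e^{jt/2-w}\,\mathbf G_{j,0}\mathbf f\quad e^{w-jt/2}\,\mathbf G_{j,0}\mathbf g\big].$$
Then (13) holds with $\alpha_j=\omega_j=t/2$. Uniformly in $0\le j\le m$, the logarithms of the two column norms are
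$$\pm\big(j(t-\lambda)/2-w\big)+o(m)\le w+o(m),$$
and $|\det\mathbf Y_j|=e^{o(m)}$. Hence both $\|\mathbf Y_j\|$ and $\|\mathbf Y_j^{-1}\|=\|\mathbf Y_j\|/|\det\mathbf Y_j|$ are at most $e^{w+o(m)}$. Lemma 4 gives $P_L(\gamma)\le e^{m(t-\lambda)+o(m)}$. Letting $t$ decrease to $\max\{\ell(\gamma),\lambda\}$ proves (15).

Finally, the limit (15) is below $\theta$ for $\gamma<\Phi(\lambda+2\theta)$ and above $\theta$ for $\gamma>\Phi(\lambda+2\theta)$. This gives the last claim. ■

### C. Rayleigh fading

**Theorem 4.** *Let all channel entries be independent $\mathcal{CN}(0,1)$ variables. Then $\lambda=1$, so that*
$$\gamma_c=\frac{2+\cosh(1/2)}{2-\cosh(1/2)}=3.585\ldots$$
*For every $0<\gamma<\gamma_c$ there is a constant $D$ such that, almost surely, $P_L(\gamma)\le L^D$ for all large $L$. Consequently, $\gamma_L(P(L))\to\gamma_c$ almost surely for every budget with $\ln P(L)/\ln L\to\infty$ and $\ln P(L)/L\to0$.*

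*Proof:* We compute $\lambda$ by the isotropy argument of [10]. For a fixed unit vector $\mathbf u$, the variable $\|\mathbf A_j\mathbf u\|^2$ has the Gamma law of shape 2. By unitary invariance, $\|\mathbf B_j^{-1}\mathbf u\|^{-2}$ is distributed as the squared distance from one row of $\mathbf B_j$ to the span of the other. It therefore has the Gamma law of shape 1. In particular, assumptions 1)–3) hold.

It follows that $\ln\|\mathbf G_j\mathbf u\|$ is distributed as $Z=\frac12\ln(\xi_2/\xi_1)$, where $\xi_1,\xi_2$ are independent Gamma variables of shapes 1 and 2. We have $\mathbb EZ=\frac12$, and $Z$ has finite exponential moments near zero. This law does not depend on $\mathbf u$. Hence $\ln\|\mathbf G_{j,0}\mathbf u\|$ is a random walk with independent increments distributed as $Z$. Applying the law of large numbers to both coordinate vectors gives $\chi_1=\frac12$ and $\lambda=1$.

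Fix $\gamma<\gamma_c$, and take $\eta$ from Lemma 4 with $t=1$. For $0\le j\le m$ put
$$\mathbf g_j=\mathbf G_{j,0}\mathbf u,\quad \mathbf f_j=\mathbf G_{m,j}^{-1}\mathbf u,\quad U_j=\ln\|\mathbf g_j\|-\tfrac j2,\quad V_j=\ln\|\mathbf f_j\|+\tfrac j2.$$
Then $\mathbf g_j=\mathbf G_j\mathbf g_{j-1}$ and $\mathbf f_j=\mathbf G_j\mathbf f_{j-1}$. Since $\mathbf G_j^{-1}$ has the same law as $\mathbf G_j$, both $U$ read forward and $V$ read backward are random walks with increments distributed as $Z-\frac12$.

Choose $\zeta>0$ with $\mathbb Ee^{\pm\zeta(Z-1/2)}\le e^{\zeta\eta}$. Chernoff's bound and a union bound show that, with probability $1-O(m^{-2})$,
$$|U_j-U_i|,\ |V_j-V_i|\le\eta|j-i|+(4/\zeta)\ln m\quad\text{for all }i,j\le m.$$
Define $\tilde U_j=\min_i(U_i+\eta|j-i|)$, and likewise $\tilde V_j$. Their increments have absolute value at most $\eta$, so
$$\mathbf Y_j=\big[e^{j/2-\tilde V_j}\,\mathbf f_j\quad e^{-j/2-\tilde U_j}\,\mathbf g_j\big]$$
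satisfies (13). Its column norms are $e^{V_j-\tilde V_j}$ and $e^{U_j-\tilde U_j}$. On the above event they lie in $[1,m^{4/\zeta}]$.

The vectors $\mathbf f_j$ and $\mathbf g_j$ depend on disjoint sets of channels, and at least one of them has a uniformly distributed direction. Hence
$$\frac{|\det[\mathbf f_j\ \ \mathbf g_j]|^2}{\|\mathbf f_j\|^2\|\mathbf g_j\|^2}$$
is uniform on $[0,1]$. With probability $1-O(m^{-2})$ we therefore have $|\det\mathbf Y_j|^2\ge m^{-3}$ for all $j$. Also, $\|\mathbf A_j^{-1}\|_F^2$ is a sum of two variables distributed as $1/\xi_1$. With probability $1-O(m^{-2})$ it is at most $m^3$ for all $j\le m$.

On these three events, the right side of (14) is bounded by a fixed power of $m$ for large $m$. The Borel–Cantelli lemma gives the polynomial bound. Together with Theorem 3, it implies the last claim. ■

*Remark.* In [1], the same weights serve the reverse network in the next time slot. By network duality [11], SINR targets that are met with fixed unit-norm weights and equal noise variances can be met in the reverse network with no more total power. Imposing the target in both slots thus multiplies $P_L(\gamma)$ by at most $L$, which leaves Theorems 3 and 4 unchanged.

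## V. Numerical results

Table I evaluates the closed form (15); no simulation is involved. It lists the asymptotic increase of the minimum power budget for each added hop.

*Table I. Growth of the minimum power, in dB per hop.*

| Target $\gamma$ | $\ell(\gamma)$ | $\mathbf H_l=\mathbf I$ ($\lambda=0$) | Rayleigh ($\lambda=1$) |
|---|---|---|---|
| 3 | 0 | 0 | 0 |
| 3.5 | 0.934 | 2.03 | 0 |
| 4 | 1.245 | 2.70 | 0.53 |
| 5 | 1.591 | 3.45 | 1.28 |
| 10 | 2.303 | 5.00 | 2.83 |

The critical link rate $\log_2(1+\gamma_c)$ is exactly 2 bit/s/Hz for identity channels and about 2.197 bit/s/Hz in Rayleigh fading.

A natural comparative scheme aligns the forward streams in one direction and the backward streams in another at each receiver. Its coupling matrices are diagonal. By (9), an SINR $\gamma>1$ then forces $\kappa(\mathbf C_{i+1}\cdots\mathbf C_k)\ge\gamma^{k-i}$. The proof of Theorem 1 shows that such a design needs exponential power as soon as $\gamma>e^\lambda$. This limit is $1$ for identity channels and $e\approx2.718$ in Rayleigh fading, against the optimal values $3$ and $3.585$. For targets of at least $3+2\sqrt2$, however, the design used in Theorem 3 has diagonal coupling matrices, so separating the two flows attains the optimal exponent.

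## VI. Conclusion

We analyzed the global max-min SINR optimum of two-antenna two-way chains with adjacent-node interference and equal priorities. For a fixed length, the SINR grows as $P^{1/\lceil L/2\rceil}$. For uniformly well-conditioned channels, 3 is the exact worst-case threshold for operation with a power independent of the length. For balanced stationary ergodic fading with finite logarithmic moments, the power exponent is given by (15), and the critical SINR is $\Phi(\lambda)$.

The lower bounds remain valid under far interference, whereas the designs of Theorems 3 and 4 assume that it is absent. The exact threshold with far interference or with unequal link priorities remains open.
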